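# The Worst-Case Complexity of the Column-wise Rescaling von Neumann Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Roos, and Terlaky proposed a column-wise rescaling algorithm for the von Neumann problem with an $m\times n$ matrix. They stated a bound of $O(n^5\log\tau^{-1})$ arithmetic operations, where $\tau$ is the threshold for removing a column. We show that this bound is false. With single-index pivots, the worst case over all inputs and all admissible pivot choices is $\Theta(n^6\log\tau^{-1})$, and it is attained with $m=O(\log n)$. Logarithmically many rows are necessary: for $m$ rows and arbitrary $n$, the largest number of rescalings between two removals is $2^{\Theta(m)}\log\tau^{-1}$. A change in the restart step recovers the stated bound. If every outer iteration begins with unscaled columns and the rescaling parameter is at least $1/\sqrt2$, then no single-index pivot rule improves on that bound, with either restart, even for $m=2$.

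## 1 Introduction

Let $A$ be an integral $m\times n$ matrix of rank $m$, and let $e$ be the all-one vector. The von Neumann problem asks for a solution of

$$Ax=0,\qquad e^Tx=1,\qquad x\ge0. \tag{1}$$

The classical von Neumann algorithm [3] for this problem is not polynomial. Chubanov [1] obtained a polynomial method by applying von Neumann steps to a projection matrix and halving a column of $A$ whenever these steps show that the corresponding variable is small. One call of his basic procedure takes $O(n^3)$ iterations. A warm start reduces the amortized cost to $O(n^2)$ iterations per rescaling, and the total is $O(n^4L)$ operations for input size $L$. Roos [8] sharpened the bounds on the variables.

Li, Roos, and Terlaky [5] built their column-wise rescaling von Neumann algorithm on these ideas. It rescales every column whose bound is at most a parameter $\theta$, and it uses the bound itself as the factor. When the accumulated factor of a column drops below $\tau$, the column is removed and a new outer iteration, which we call a *round*, begins. Put $L_\tau=\log_2\tau^{-1}$. The main theorem of [5] asserts a complexity of $O(n^5L_\tau)=O(n^5L)$.

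Later work has concentrated on upper bounds. Peña and Soheili [7] find maximum support solutions with $O(n\log\sigma^{-1})$ rescalings, where $\sigma$ is a condition measure. Rescaling many columns at once helps considerably in their experiments [6], but their bound for that variant is the same. Dadush, Végh, and Zambelli [2] rescale rows instead. Their kernel algorithm needs only $O(m\log|\rho_A|^{-1})$ rescalings when Goffin's measure $\rho_A$ is negative. We know of no published lower bound for the algorithm of [5].

We determine the worst case of this algorithm for every fixed $\theta\in(\frac12,1)$.

- There are matrices with $O(\log n)$ rows on which a run has $\Omega(n)$ rounds, $\Omega(nL_\tau)$ rescalings per round, and $\Omega(n^3)$ iterations per rescaling. All three counts have the largest possible order. The run costs $\Theta(n^6L_\tau)$ operations, and $\tau=2^{-L}$ is allowed (Theorem 5.2).
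- A round never has more than $2^{O(m)}L_\tau$ rescalings, however large $n$ is (Theorem 5.1). Thus rescaling many columns at once gives a bound free of $n$, as row rescaling does. By the first result, its exponential dependence on $m$ is unavoidable.
- With a modified restart and single-index pivots, the bound $O(n^5L_\tau)$ holds (Theorem 5.3).
- Suppose that rounds begin with unscaled columns, that $\theta\ge1/\sqrt2$, and that $L_\tau\ge n^2$. Then there are two-row matrices on which *every* single-index pivot rule needs $\Theta(n^5L_\tau)$ operations, with either restart (Theorem 6.1).

The first result uses the freedom of pivot choice that [5] leaves open. We do not know whether the order $n^6L_\tau$ is reached when the most negative coordinate is always chosen. The last result does cover that rule.

The analysis in [5] assumes at most $4n^2$ iterations per call, whereas the published version of [8] keeps Chubanov's cubic order. A long call alone would not refute the overall bound, because its cost might be amortized. Our construction shows that the amortization fails too. The restart halves the weight of a column even when the column was scaled by a different factor. The resulting residual can be passed to an unrelated block of the matrix, where it undoes the progress of the whole call.

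Section 2 describes the algorithm, and Section 3 studies a single call. The slow run is constructed in Section 4. Section 5 gives the complexity results, and Section 6 treats arbitrary pivot rules.

## 2 Preliminaries

Let $\mathcal N_A$ and $\mathcal R_A$ be the null space and the row space of $A$. Let $P=P_A$ be the orthogonal projection onto $\mathcal N_A$. For a weight vector $0\ne u\ge0$ we write

$$z=Pu,\qquad v=u-z,\qquad s=e^Tu,\qquad \mu=\frac{\|z\|^2}{s},\qquad \Phi=\frac{s}{\mu}.$$

Since $\|z\|\le\|u\|\le s$, we have $\Phi\ge1$ and $\mu\le\|u\|_\infty$. Roos's bound on coordinate $l$ is

$$d_l=\min\left\{1,\ e^T\left[\frac{v}{-v_l}\right]^+\right\}, \tag{2}$$

where $[\,\cdot\,]^+$ is the positive part, and $d_l=1$ if $v_l=0$. For a nonempty index set $K$, let $e_K$ be the average of the unit vectors $e_l$, $l\in K$.

Throughout, $\theta\in(\frac12,1)$ is fixed and $\tau\le\frac12$. The value suggested in [5] is $\theta=0.8$. Implied constants may depend on $\theta$. The method of [5] consists of the following two parts.

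**Algorithm 1** (one *call* of the von Neumann Procedure, from $u$ with $e^Tu=1$).

1. If $z\ge0$, stop the whole method: (1) is feasible if $z\neq0$ and infeasible if $z=0$.
2. Put $\bar u=u$ and choose $K$ with $e_K^Tz\le0$. Replace $u$ by the point of the segment $[u,e_K]$ that minimizes $\|Pu\|$.
3. Compute (2). If $\min_l d_l>\frac12$, go to 1.
4. Return $\bar u$, the set $J=\{l:d_l\le\theta\}$, and the diagonal matrix $D$ with entries $d_l$ on $J$ and $1$ elsewhere.

**Algorithm 2** (the column-wise rescaling algorithm).

1. Begin a round. Delete redundant rows, and stop if $A$ is zero or square. Put $\hat d=e$ and let $u$ be uniform.
2. Call Algorithm 1, and put $A:=AD$ and $\hat d:=D\hat d$. If $\max_l\hat d_l<1$, stop.
3. If some $\hat d_l<\tau$, remove all such columns and go to 1.
4. *Restart:* obtain $u$ from $\bar u$ by halving the coordinates in $J$ and normalizing. Go to 2.

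Two points in the listing of [5] need interpretation. First, it calls the set of rescaled columns $\tilde J$ but omits the tilde in the halving step. We read that step as referring to the rescaled columns, as in Chubanov's method. Second, it overwrites $A$, while its formula for recovering $x$ presumes that each round starts from unscaled columns. Accordingly, a new round may either *keep* the scaled columns or *restore* the original ones. All results before Section 6 hold under both conventions.

An iteration with $K=\{l\}$ is a *pivot* on $l$. It is admissible when $z_l\le0$. A *single-index run* uses only pivots. As in [5], arithmetic is exact. A pivot updates vectors of length $n$ at a cost of $\Theta(n)$ operations, and computing $P$ costs $O(n^3)$ operations.

## 3 The von Neumann Procedure

### 3.1 One iteration

All tests are invariant under positive scaling of $u$. We therefore omit normalization, start each round at $u=e$, and write an iteration as $u'=u+te_K$.

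**Lemma 1.** *Let $b=-e_K^Tz\ge0$ and $p=\|Pe_K\|^2>0$. Then*

$$tp=\mu'+b,\qquad e_K^Tz'=\mu'=\mu-\frac{tb}{s},\qquad \|z'\|^2=\|z\|^2+\frac{\mu'^2-b^2}{p}. \tag{3}$$

*In particular, $\mu'\le\mu$, $t\ge\mu'$, and $\Phi'\ge\Phi+1$.*

*Proof.* Minimizing $\|z+tPe_K\|/(s+t)$ gives $t=(\mu+b)/(p+b/s)$. Hence $\lambda:=e_K^Tz'=tp-b$ equals $\mu-tb/s$. Moreover,

$$\|z'\|^2=(\mu s-tb)+t(tp-b)=(s+t)\lambda,$$

so $\lambda=\mu'$. Also $\|z'\|^2-\|z\|^2=t(\mu'-b)$, which completes (3). As $p\le1$, we get $t\ge\mu'$ and $\Phi'=(s+t)/\mu'\ge\Phi+1$. □

When $p\ge\frac12$, it follows that

$$t\le2(\mu+b)\le2(\mu+\|z\|). \tag{4}$$

### 3.2 The length of a call

The next lemma is the usual cubic estimate; see [1, 8, 9].

**Lemma 2.** *If $\min_l d_l>\frac12$, then $\|u\|_\infty\le3\sqrt n\|z\|$. A call has at most $9n^3$ iterations.*

*Proof.* Since $u\ge0$, we have $[-v]^+\le[z]^+$. Therefore $v_l\le2e^T[-v]^+\le2\sqrt n\|z\|$ for all $l$, and the first claim follows. Thus $\Phi\le9n^3$ after every iteration that does not end the call. An iteration with $p=0$ produces $z=0$ and ends the call. Lemma 1 gives the second claim. □

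We also need a converse: when $\Phi$ is large, the total weight grows slowly.

**Lemma 3.** *Suppose that $T$ consecutive pivots in a call, each on an index with $P_{ll}\ge\frac12$, lead from $u$ to an iterate of total weight at least $(1+\beta)s$, where $0<\beta\le1$. Then $T\ge\beta^2\Phi/8$, with $\Phi$ evaluated at $u$.*

*Proof.* Let $t_i,b_i,p_i,\mu_i'$ belong to the $i$-th pivot. Summing the last identity in (3) gives $\sum b_i^2/p_i\le\mu s+\sum\mu_i'^2/p_i$. Consequently,

$$\sum t_i^2\le4\sum\frac{\mu_i'^2+b_i^2}{p_i}\le4\mu s+16T\mu^2 .$$

By the Cauchy–Schwarz inequality, $x=T/\Phi$ satisfies $\beta^2\le4x+16x^2$. This fails if $x<\beta^2/8$. □

## 4 A slow run of the algorithm

### 4.1 The matrix

Fix the constants

$$\varepsilon=\frac{2-1/\theta}{7}<\frac17,\qquad R=12^3,\qquad M=\lceil R/\varepsilon\rceil,\qquad \Lambda=\lceil4000/\varepsilon^3\rceil .$$

Let $k$ be sufficiently large in terms of $\theta$, and put

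$$\kappa=MR^2+\lceil\log_2k\rceil,\qquad q=M\kappa,\qquad r=6Mq,\qquad N=\Lambda k .$$

In this section $o(1)$ refers to $k\to\infty$. It is uniform in $\tau$ and in the history of the run.

The following is Gilbert's greedy code construction [4].

**Lemma 4.** *There is a matrix $B\in\{0,1\}^{r\times k}$ whose columns have $q$ ones each and pairwise inner products at most $\kappa$.*

*Proof.* Consider words of length $q$ over $6M$ letters. The fraction of words that agree with a given word in at least $\kappa$ places is at most $\binom q\kappa(6M)^{-\kappa}\le2^{-\kappa}\le1/k$. So we can choose $k$ words greedily with fewer than $\kappa$ agreements between any two. Encode each letter by a unit vector of length $6M$. □

Let $g\in\mathbb Z^{7N}$ have $2N$ entries $2$, $4N$ entries $1$, and $N$ entries $-1$. Split the positions of the entries $2$ into sets $G_1,G_2$ of size $N$. With $e\in\mathbb R^k$, define

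$$A=\begin{pmatrix}C&0&0\\0&e^T&0\\0&0&g^T\end{pmatrix},\qquad C=\begin{pmatrix}\kappa I_r&\kappa I_r&B\end{pmatrix}. \tag{5}$$

Then $n=\Theta(k)$ and $m=r+2=O(\log n)$. Problem (1) is feasible, and its solutions are supported on the last block. The positive coordinates of its basic solutions are at least $\frac13$, so every $\tau\le\frac13$ is a valid threshold.

We call the three blocks the *code*, the *ballast*, and the *guard*. The projection $P$ acts on them separately. Only code columns will be rescaled. The ballast will absorb $\Omega(k^3)$ iterations in each call, and the guard will set the level at which a call ends.

**The code.** We call the columns of $B$ *probes* and the other code columns *anchors*. Each code row has two identical anchors, which (2) always scales equally. Let $c_l$ be the total factor by which code column $l$ has been scaled. The current matrix is *balanced* if it arises from (5) by removing some probes and scaling code columns, with twin anchors scaled equally and $\max_l c_l\le R\min_l c_l$.

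Dividing the code rows by $\max_l c_l$ does not change $P$. In Lemmas 5 and 6 we may thus assume $1/R\le c_l\le1$, and we write $C$ for the current code block.

**Lemma 5.** *A balanced matrix has the following properties.*

(i) *$P_{ll}\ge\frac12$ for every $l$.*

(ii) *The entries of $C^Te/q$ lie in $[1/(MR),1]$.*

(iii) *For every code column $l$ there is $y^l\ge0$ such that $C^Ty^l$ equals $1$ at $l$ and at its twin, if it has one, and lies in $[0,\varepsilon]$ elsewhere.*

*Proof.* (i) Every nonzero $x\in\mathcal N_A$ gives $P_{ll}\ge x_l^2/\|x\|^2$. A column other than a probe has an identical copy $l'$, and we take $x=e_l-e_{l'}$. For a probe, put $x_l=1$ and cancel its $q$ nonzero entries with anchors. Then $\|x\|^2\le1+qR^2/\kappa^2\le2$.

(ii) The column sums are $qc_l$ for probes and $\kappa c_l$ for anchors.

(iii) Take $y^l=B_l/(qc_l)$ for the probe $B_l$, and $y^l=e_a/(\kappa c_l)$ for an anchor of row $a$. The other entries of $C^Ty^l$ are at most $R/M$ and $R/\kappa$, respectively. □

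**The guard.** On the guard we have $v=\omega g$, where $\omega=g^Tu_{\rm guard}/(13N)$. Put

$$\gamma=N\omega .$$

A round starts with $\omega=7/13$. Our guard pivots will lie in $G_1\cup G_2$, so $\omega$ never decreases during a round. The negative entries of $v$ on the guard sum to $-\gamma$, and the positive ones sum to $8\gamma$.

Every iterate below will satisfy $\|z\|\le\gamma$. A negative entry of $v$ then has $|v_l|\le z_l\le\gamma$, and hence $d_l=1$. For a positive entry,

$$d_l\ge\min\{1,\gamma/v_l\},\quad\text{with equality if }v\ge0\text{ outside the guard.} \tag{6}$$

In particular, the call continues as long as $\max_lv_l<2\gamma$.

No stopping test interrupts the rounds that we construct. At $u=e$ the vector $z$ is negative on $G_1$, and the first pivot of each round will be in the ballast. From then on, the ballast part of $z$ has sum zero and has the entry $\mu'$ at its latest pivot. Here $\mu'>0$, because $z$ is positive where $g=-1$. Thus $z\not\ge0$. Finally, $\hat d=1$ on the guard, and the matrix stays nonsquare and of full row rank.

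### 4.2 Rescaling

Call an iterate *ready* if

- **(a)** $\|z\|^2\le\gamma^2/k$ and $\mu\le\gamma/k$;
- **(b)** $u_l\le\varepsilon\gamma$ outside the guard;
- **(c)** $z_l\le\gamma/k$ on the ballast;
- **(d)** $u_l\le15\omega$ on the guard, and $u_l\le2\omega$ on all of $G_1$ or on all of $G_2$.

The initial iterate $u=e$ is ready, since $\gamma=7\Lambda k/13$, $\|z\|^2\le n\le(7\Lambda+3)k$, and $\mu\le1$. By (6), a ready iterate does not end a call. From such an iterate we can make the call long and also prescribe the columns that it rescales.

**Lemma 6.** *Let the matrix be balanced and the iterate ready. Let $i$ be a code column and $j\ne i$ a probe. Then the call can be completed by at least $k^3/864$ admissible pivots so that $J$ consists of $j$, $i$, and the twin of $i$ if there is one, and*

$$\tfrac13\le d_i\le\tfrac12\le d_j\le\theta .$$

*Proof.* We do not pivot in the guard, so $\gamma$ is constant. By (d), the total weight of the guard is at most $105\gamma$.

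*Step 1: raising the ballast.* On the ballast, $v$ equals the mean ballast weight $\nu$. Until $\nu\ge\gamma$, pivot on a ballast index with smallest $z_l$. Such a pivot is admissible. It sets $z_l=\mu'\le\gamma/k$ and lowers the other ballast entries of $z$, so (c) is preserved.

If the pivot increases $\|z\|$, then $b<\mu'\le\gamma/k$ by (3). In that case all ballast entries satisfy $|z_l|\le\gamma/k$ before the pivot. Their contribution to $\|z\|^2$ after it is then at most $\gamma^2/k+2\gamma^2/k^2\le2\gamma^2/k$. Together with (a), this gives

$$\|z\|^2\le3\gamma^2/k$$

throughout Step 1. By (4), every step length is $o(\gamma)$. Also $\max_lv_l\le(1+o(1))\gamma$, so the call continues.

At the first iterate with $\nu\ge\gamma/2$ we have $k\gamma/2\le s\le k\gamma$, and hence $\Phi\ge k^3/12$. The rest of Step 1 adds weight at least $k\gamma/3$. By Lemma 3 with $\beta=\frac13$, it takes at least $k^3/864$ pivots.

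From now on $s\ge k\gamma$ and $\mu\le3\gamma/k^2$. Put $\zeta=3\gamma/\sqrt k$. As long as $s\le3k\gamma$, the identity $\|z\|^2=\mu s$ and (4) give

$$\|z\|\le\zeta,\qquad t\le3\zeta . \tag{7}$$

*Step 2: moving the code part of $v$.* Write this part as $C^Ty$, and let $y^0$ and $v^0$ be the current values. For $\Delta\ge0$, a *move by $\Delta$* treats the rows $a=1,\dots,r$ in turn. While $y_a<y_a^0+\Delta_a$, it pivots on an admissible index in the support of row $a$. Such an index exists, because the row is nonnegative, nonzero, and orthogonal to $z$.

Assume (7), and let $l$ be an anchor of row $a$. Then $v_l=\kappa c_ly_a$ is always within $\zeta$ of $u_l$. The weight $u_l$ never decreases, and it is constant before and after the treatment of row $a$. In each of these two periods $v_l$ therefore varies by at most $2\zeta$. During the treatment of row $a$, one pivot changes $v_l$ by at most $3\zeta$.

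With $\delta=5R\zeta/\kappa$, it follows that $y^0-\delta e\le y\le y^0+\Delta+\delta e$ throughout the move. It also follows that $y\ge y^0+\Delta-\delta e$ at its completion. Since $C\ge0$ and $q\delta=5MR\zeta=o(\gamma)$, we obtain on the code

$$\begin{aligned}v^0-o(\gamma)e\le v&\le v^0+C^T\Delta+o(\gamma)e&&\text{throughout the move},\\ v&\ge v^0+C^T\Delta-o(\gamma)e&&\text{at its completion.}\end{aligned} \tag{8}$$

*Step 3: two moves.* Move first by $\gamma(\varepsilon e/q+y^j/\theta)$ and then by $2\gamma y^i$. Before these moves, $-\zeta\le v_l\le\varepsilon\gamma+\zeta$ on the code. By (8) and Lemma 5, the following estimates hold during the moves:

- $v_l\le(6\varepsilon+o(1))\gamma$ for every code column other than $j$, $i$, and the twin of $i$;
- $v_j\le(1/\theta+4\varepsilon+o(1))\gamma\le(2-2\varepsilon)\gamma$;
- $v_i\le(4\varepsilon+o(1))\gamma$ during the first move, and $v_i\le3\gamma$ during the second.

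So all but three code weights are at most $\gamma$, and $s\le(2+o(1))k\gamma$. The next iterate then also has $s\le3k\gamma$. By induction, (7) and these estimates remain valid throughout.

During the second move, the lower bounds in (8) and Lemma 5(ii) give $v>0$ on the code and $v_j>\gamma/\theta$. Its completion would give $v_i>2\gamma$. A call is finite by Lemma 2. By (6), this call therefore ends during the second move, at the first iterate with $v_i\ge2\gamma$. At that iterate,

$$2\gamma\le v_i\le2\gamma+3\zeta,\qquad \gamma/\theta<v_j\le(2-2\varepsilon)\gamma. \tag{9}$$

Apart from the twin of $i$, all other entries of $v$ are at most $(1+o(1))\gamma<\gamma/\theta$. The claims about $J$, $d_i$, and $d_j$ follow from (6). □

### 4.3 Restarting

The restart halves the weight of column $j$, although $d_j$ is bounded away from $\frac12$. We use this discrepancy to return to a ready iterate.

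**Lemma 7.** *Suppose that the round continues after the call constructed in Lemma 6, and that the rescaled matrix is balanced. Then admissible pivots lead the next call to a ready iterate without ending it.*

*Proof.* Let $u,z,v,\gamma,\omega$ refer to the last iterate of the finished call, and write $\bar u=u-te_l$. Let $H$ be the diagonal matrix that halves the coordinates in $J$. The next call starts at $u^+=H\bar u$. By (7) and (9),

$$u^+-Dv=H(z-te_l)+(H-D)v=f-\xi e_j,$$

where $\|f\|\le7\zeta$ and $\xi=\gamma-v_j/2\in[\varepsilon\gamma,\gamma/2]$.

Let $P^+=P_{AD}$ and $p=P^+_{jj}\ge\frac12$. Since $Dv\in\mathcal R_{AD}$, we have $z^+=P^+f-\xi P^+e_j$. Hence

$$\|z^+\|^2=p\xi^2+o(\gamma^2),\qquad z_j^+=-p\xi+o(\gamma)<0 .$$

As $k\gamma\le s^+\le3k\gamma$, this yields

$$\frac{\varepsilon^2\gamma}{7k}\le\mu^+\le\frac\gamma k. \tag{10}$$

*Step 1: raising the guard.* By (d), one of $G_1,G_2$ has all its weights at most $2\omega$. Pivot once on each of its $N$ indices. Let $\tilde\omega$ be the running value of $\omega$. Each pivot increases it by $2t/(13N)$, so all these pivots are admissible.

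We have $b\le2\tilde\omega$ and $t\le2(\mu^++2\tilde\omega)$. Thus a pivot multiplies $\mu^++2\tilde\omega$ by at most $1+8/(13N)$. This quantity is initially at most $3\gamma/k$, so it stays below $6\gamma/k$. Therefore $b\le6\gamma/k$ and $t\le12\gamma/k$.

By (3), the total decrease of $\mu$ is at most $72\Lambda\gamma/k^2\le\mu^+/2$. Every step length is consequently at least $\mu^+/2$. The final values $\omega^*$ and $\gamma^*$ satisfy

$$\omega^*\ge\frac{\mu^+}{13},\qquad \gamma^*\ge\frac{\Lambda\varepsilon^2}{91}\,\gamma\ge\frac{40}{\varepsilon}\,\gamma. \tag{11}$$

During these pivots $s=(1+o(1))s^+$, so $\|z\|^2\le\mu^+s\le(\frac14+o(1))\gamma^2$. Outside the guard, $u_l\le(1+o(1))\gamma$, and hence $v_l<2\gamma$. By (6), the call continues.

Each pivoted weight is at most $2\omega^*+\mu^+\le15\omega^*$. Every other guard weight is at most $15\omega\le2\omega^*$. Thus (d) holds again, now with the other of the sets $G_1,G_2$. The guard contributes at most $7N(15\omega^*)^2\le(\gamma^*)^2/(2k)$ to $\|z\|^2$.

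*Step 2: removing the discrepancy.* Pivot on $j$, which is still admissible. Let $\tilde z$ be the part of $z^+$ outside the guard, and let $b=-z_j^+$. Then

$$\|\tilde z\|^2-b^2/p=\min_\lambda\|\tilde z+\lambda P^+e_j\|^2\le\|f\|^2 .$$

By (3), the coordinates outside the guard now contribute at most $49\zeta^2+2\gamma^2/k^2\le(\gamma^*)^2/(2k)$ to $\|z\|^2$. Together with (10), this proves (a).

By (4), the step length is at most $(1+o(1))\gamma$. All weights outside the guard are therefore at most $3\gamma\le\varepsilon\gamma^*$, which is (b). The ballast has not changed since Step 1 of Lemma 6, so (c) holds too. □

### 4.4 Removing columns

By Lemmas 6 and 7, we may choose the pair $(i,j)$ freely in each call, provided that the matrix stays balanced. It remains to choose the pairs so that a round is long and removes just one probe. From now on the scales $c_l$ are not normalized, and twin anchors count as one column.

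**Lemma 8.** *Let $\tau\le12^{-2}$ and $S=\lfloor\log_{12}\tau^{-1}\rfloor-1$. Suppose that a round starts with all anchors, at least $k/2$ probes, and all scales in an interval $(\lambda_1,12\lambda_1]$. Then it can be run with at least $Sk/4$ calls, each of at least $k^3/864$ pivots, so that it removes one probe and no other column. The remaining scales again lie in an interval of the form $(\lambda,12\lambda]$.*

*Proof.* A *sweep* at level $\lambda$ starts with all scales in $(\lambda,12\lambda]$. While some scale exceeds $\lambda$, choose $i$ with $c_i>\lambda$, taking an anchor if possible. Let $j$ be a probe other than $i$ of largest scale, and apply Lemma 6. No column serves as $i$ more than four times.

We claim that all scales stay above $\lambda/6$. A call leaves $c_i>\lambda/3$. If it starts with $c_j>\lambda$, it leaves $c_j>\lambda/2$. During the at most $4r$ calls in which $i$ is an anchor, some probe is untouched, so $c_j>\lambda$. Hence $c_j\le\lambda$ occurs only when $i$ is the last column with scale above $\lambda$. This happens in at most four final calls. Before them all scales exceed $\lambda/3$, and there are many probes, so each of these calls starts with $c_j>\lambda/3$. The claim follows.

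Thus the matrix stays balanced, and the sweep ends with all scales in $(\lambda/6,\lambda]$. Every probe has been rescaled, at most two per call. So the sweep has at least $k/4$ calls.

Perform $S$ sweeps, at the levels $\lambda_h=12^{1-h}\lambda_1$ for $h=1,\dots,S$. Then fix a probe $i$ and use it in every further call, each time with a different probe $j$. Throughout the sweeps all scales exceed $\lambda_S/12$. After them, all scales except $c_i$ stay in $(\lambda_S/12,\lambda_S]$. A column with scale above $\lambda_S/12$ has $\hat d_l>12^{-S-1}\ge\tau$ and is not removed.

After the sweeps, $\hat d_i<12^{1-S}<12^3\tau<2^{11}\tau$. So $i$ is removed within eleven calls. Until then $c_i>\tau\lambda_1>\lambda_S/R$, and the matrix remains balanced. □

## 5 Complexity

We begin with the upper bounds. The bound that is free of $n$ uses the volume of a polytope spanned by the columns. A related potential is used for row rescaling in [2].

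**Theorem 5.1.** *Let $\eta=(2\theta-1)/(4\theta)$. Every run of Algorithm 2 has at most $n$ rounds, at most*

$$1+\min\{n,\ m\eta^{-m}\}\,L_\tau$$

*calls per round, and at most $9n^3$ iterations per call. A single-index run takes $O(n^5\min\{n,m\eta^{-m}\}L_\tau)$ arithmetic operations.*

*Proof.* Every round but the last removes a column, and Lemma 2 bounds the length of a call. Suppose that a round has not ended after $T$ calls, so that $\hat d\ge\tau e$. Each call at least halves an entry of $\hat d$. Hence $T\le nL_\tau$.

For the second estimate, we may assume that the current matrix has $m$ rows, since $m\eta^{-m}$ is increasing in $m$. Let $X=\operatorname{conv}\{\pm a_l\}$, where the $a_l$ are the current columns. Consider a call that ends with $v=A^Ty$. Changing the signs of $v$ and $y$ if necessary, we have $v_j=\max_lv_l>0$ and $v_j\ge2\Gamma$, where $\Gamma=e^T[-v]^+$.

The rescaling replaces each entry $v_l\ge\Gamma/\theta$ by $\Gamma$, and the negative entries are at least $-\Gamma$. So the new polytope $X'\subseteq X$ satisfies

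$$y^Tx\le\frac\Gamma\theta\le\frac{v_j}{2\theta}=(1-2\eta)v_j\qquad\text{for all }x\in X'.$$

On the other hand, $y^Tx\ge-v_j$ on $X$. Hence $y^Tx\ge(1-2\eta)v_j$ on the set $(1-\eta)a_j+\eta X\subseteq X$. It follows that $\operatorname{vol}X'\le(1-\eta^m)\operatorname{vol}X$.

After $T$ calls the polytope still contains $\tau$ times the polytope at the start of the round. Thus $\tau^m\le(1-\eta^m)^T$, which gives $T\le m\eta^{-m}L_\tau$. Finally, a single-index call costs $O(n^4)$ operations. □

**Theorem 5.2.** *Fix $\theta\in(\frac12,1)$. For every sufficiently large $k$, the integral matrix (5) has $n=\Theta(k)$ columns, $O(\log n)$ rows, and entries of magnitude $O(\log n)$. For every $\tau\le1/144$, Algorithm 2 has a single-index run on this matrix with $\Omega(n)$ rounds that each contain $\Omega(nL_\tau)$ calls of $\Omega(n^3)$ iterations. This holds whether the scaled columns are kept or restored. The run takes $\Theta(n^6L_\tau)$ arithmetic operations.*

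*Proof.* Apply Lemma 8 in each of the first $\lfloor k/2\rfloor$ rounds. Its assumption on the scales holds initially, and after any restoration, because all scales then equal $1$. If the scaled columns are kept, it follows from the conclusion of the lemma for the preceding round. Moreover, $S\ge\frac13\log_{12}\tau^{-1}$. Theorem 5.1 gives the matching upper bound. □

The matrix does not depend on $\tau$, so we may take $\tau=2^{-L}$. Both forms of the bound in [5, Theorem 5.1] therefore fail, and so does the bound $4n^2$ in [5, Theorem 3.1].

In (5) we have $k=2^{\Omega(m)}$. Together, Theorems 5.1 and 5.2 thus show that for large $m$ and $\tau\le1/144$, the largest number of calls in a round, over all runs on matrices with at most $m$ rows, is

$$2^{\Theta(m)}L_\tau .$$

In particular, the order $n^6L_\tau$ cannot be reached with $m=o(\log n)$.

The discrepancy used in Lemma 7 disappears under the *matched restart*, which starts the next call from $D\bar u$. Chubanov's amortization [1] then applies. We adapt it to rescaling factors of arbitrary size.

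**Theorem 5.3.** *With the matched restart, every round has $O(n^3L_\tau)$ iterations, and every single-index run takes $O(n^5L_\tau)$ arithmetic operations.*

*Proof.* Put $\Psi(u)=\sum_l\min\{u_l/\|z\|,\,3\sqrt n\}$. Then $\Psi^2\le\min\{\Phi,9n^3\}$. A call with $T$ iterations from $u^0$ satisfies

$$\Psi(\bar u)^2\ge\Psi(u^0)^2+T-1 .$$

This is trivial for $T=1$. For $T>1$ it follows from Lemma 1, because $\Psi(\bar u)^2=\Phi(\bar u)$ by Lemma 2.

Since $D\bar v\in\mathcal R_{AD}$, the restart gives $\|z^+\|\le\|D\bar z\|\le\|\bar z\|$. It therefore lowers $\Psi$ by at most $3\sqrt n|J|$, and $\Psi^2$ by at most $18n^2|J|$. Over the restarts of a round, $\sum|J|\le n\log_{1/\theta}\tau^{-1}$. Summing over the calls gives $\sum(T-1)=O(n^3L_\tau)$. A round has $O(nL_\tau)$ calls, each with one projection to compute, and there are at most $n$ rounds. □

## 6 A lower bound for all single-index pivot rules

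We now show that the order in Theorem 5.3 cannot be lowered by a better choice of pivots. The matrix in this section depends on $\tau$, so the result is expressed in $L_\tau$ and not in $L$.

**Theorem 6.1.** *Let $1/\sqrt2\le\theta<1$, and let every round restore the original columns. Let $k$ be sufficiently large, $n=6k+1$, and $L_\tau\ge n^2$ an integer. Then there is an integral $2\times n$ matrix, for which $\tau$ is a valid threshold, on which every single-index run has $\Theta(n^4L_\tau)$ iterations and takes $\Theta(n^5L_\tau)$ operations. This holds for both the halving restart and the matched restart.*

*Proof.* The proof of Theorem 5.1 does not use the restart, so it gives the upper bound. For the lower bound, take a block diagonal matrix with first block

$$a^T=(\tau^2,\ 3,3,\ 3^2,3^2,\ \dots,\ 3^k,3^k).$$

The second block is a row with $3k$ entries $1$ and $k$ entries $-1$. Multiplying the first row by $\tau^{-2}$ makes the matrix integral and does not affect the run. The positive coordinates of the basic solutions of (1) equal $\frac12$, so $\tau$ is valid.

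Give the first column the index $0$, and call the other columns of the first block *active*. Consider a round with $h\ge k$ active columns. It suffices to show that it has $\Omega(k^3L_\tau)$ iterations and removes only the largest active pair.

*Step 1: preliminary bounds.* On the second block, $v_l=\pm\frac12$ and $z_l>0$. That block is never pivoted on or rescaled. On the first block, $v$ is a positive multiple of the current $a$. So there $d_l=\min\{1,\gamma/v_l\}$, with $\gamma=k/2$. Active columns come in identical pairs, and hence have $P_{ll}\ge\frac12$.

Suppose that column $0$ has not yet been pivoted on or rescaled. In a call that starts at $u^0$, a pivot that does not end the call produces the weight $v_l'+\mu'\le k+\|u^0\|_\infty$. Restarts do not increase weights. Thus $\|u\|_\infty\le1+k(1+nL_\tau)$, except at the last iterates of calls. The last pivot of a call has $t\le4\bar s$ by (4). Consequently, at all times,

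$$\|v\|_\infty\le s\le n^3L_\tau\le L_\tau^3,\qquad d_l\ge L_\tau^{-3}. \tag{12}$$

The active entries of $a$ are at least $\tau$ during the round, so $v_0\le\tau L_\tau^3<1=u_0$. By induction, column $0$ is never pivoted on or rescaled, and $0<z_0<1$. Since $z$ is orthogonal to the first row, it has a negative entry. Also $\max_l\hat d_l=1$, so the algorithm does not stop during the round.

*Step 2: the active entries become equal.* After a rescaling, the first block of $Dv$ equals $\gamma$ on $J$ and is below $\gamma/\theta$ elsewhere. So the new entries $a_l$, $l\in J$, are equal and at least $\theta\max a$. At the end of the next call they have $v_l\ge2\theta\gamma\ge\gamma/\theta$, and they are rescaled again.

Each call divides $\max a$ by at least $2\theta\ge\sqrt2$. After $4k$ calls, every active column has therefore been rescaled. From then on the active entries are equal, and $J$ is the set of all active columns. Let $\nu$ be the common value of $v$ on them. The active entries of $z$ sum to a number in $(-1,0)$, so

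$$h\nu\le s\le h\nu+n. \tag{13}$$

*Step 3: the calls become long.* Let a call end with factor $d=\gamma/\nu\le\frac12$. The restart multiplies the active weights of $\bar u$ by $\delta\in\{d,\frac12\}$. The final weight of the call is at most $5\bar s$, so (13) gives

$$s^+\ge\delta\bar s\ge dh\nu/5\ge k^2/10 .$$

Compare $u^+$ with the vector of the new row space that equals $\delta\bar\nu$ on the active columns and vanishes on the second block. Its entry at index $0$ lies in $(0,1)$. Hence $\|z^+\|^2\le\delta^2\|\bar z\|^2+n$.

If the call started with values $\mu^0$ and $s^0$, then $\bar\mu\le\mu^0$ and $\bar s\le\max\{s^0,2h\gamma+n\}$. We obtain

$$\mu^+\le\frac{\mu^0}2+\frac{70}k,\qquad s^+\le\frac12\max\{s^0,\ 2h\gamma+n\}+n .$$

By (12), after $O(\log L_\tau)$ further calls every call starts with $\mu^0\le141/k$ and $k^2/10\le s^0\le\frac43h\gamma$. It ends with $s\ge2h\gamma$. By Lemma 3 with $\beta=\frac12$, it has $\Omega(k^3)$ iterations.

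The last pivot of such a call has $b\le2\gamma$, and so $t\le3k$. It raises $\nu$ by at most $t/h\le3$. Hence $d\ge\frac13$.

*Step 4: the end of the round.* Since $k\le\sqrt{L_\tau}$, (12) shows that the first $4k+O(\log L_\tau)$ calls leave $\hat d\ge\sqrt\tau\,e$. They are therefore followed by $\Omega(L_\tau)$ long calls. Before the last call, the largest pair has $\hat d_l\ge\tau$. As the current active entries are equal, all other active pairs have $\hat d_l\ge3\tau$. Since $d\ge\frac13$, only the largest pair is removed. □
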